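\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{Optimal time sampling for nonlinear equations and physics-informed networks of finite width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal time sampling: nonlinear equations, finite width}
\institute{}
\maketitle

\begin{abstract}
A physics-informed neural network (PINN) solves an evolution equation by minimizing a residual averaged over sampled times. Turinici showed that, for the scalar equation $u'=\lambda u$ and under a postulated law for the computational cost, the best sampling is a truncated exponential of rate $4\lambda/3$. We remove both restrictions. First, under the same cost law, we find the unique optimal sampling for systems and partial differential equations: at every budget if they are linear, and in the limit of large budgets if they are not. Second, we drop the cost law. For networks of $N$ neurons with activation $\max(x,0)^k$, trained to within a fixed factor of the best loss, we prove an exact asymptotic formula for the worst final error and minimize it over the sampling. For $u'=\lambda u$ the optimal rate is then $2\lambda$, for every $k$. For ordinary differential equations, a small pilot network suffices to reach the optimal constant.
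\end{abstract}

\section{Introduction and literature review}

Physics-informed neural networks \cite{raissi} approximate the solution of a differential equation by a network trained to make the equation residual small. We consider evolution problems
\begin{equation}\label{eq:evo}
u'(t)=F(t,u(t)),\quad t\in[0,T],\qquad u(0)=u_0,
\end{equation}
where $u(t)$ is a vector or a function of space. A candidate $U$ with $U(0)=u_0$ has residual and loss
\begin{equation}
w=U'-F(t,U),\qquad L_\rho(U)=\|w\|_\rho^2:=\int_0^T\|w(t)\|^2\rho(t)\,dt ,
\end{equation}
where $\rho$ is the probability density used to sample time. The question is which $\rho$ makes the final error $\|U(T)-u(T)\|$ smallest when resources are limited.

Wight and Zhao \cite{wight}, and Wang, Sankaran and Perdikaris \cite{causal}, obtained better solutions by treating early times first. Turinici \cite{T1} turned the question into an optimization problem. He assumed that a residual $w$ costs $\int_0^Tw^{-2}$ and that training minimizes the loss at cost at most $B$, with the worst possible signs. For the scalar equation $u'=\lambda u$ he proved that the optimal density and the corresponding error are
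\begin{equation}\label{eq:turinici}
\rho(t)\propto e^{-4\lambda t/3},\qquad B^{-1/2}\Big(\int_0^Te^{2\lambda(T-t)/3}dt\Big)^{3/2}.
\end{equation}
In a sequel \cite{T2} he bounded the error for general equations by means of a one-sided Lipschitz coefficient $\lambda(t)$, and showed that $\rho\propto\exp(-\int_0^t\lambda)$ minimizes this upper bound at a prescribed loss level. That level is taken to be the same for all densities.

Another line of work weights the residual by an adjoint solution. This is classical in step size and mesh selection \cite{morrison,becker,moon}, and Govoeyi and Richter \cite{govoeyi} use it to sample PINNs. Zhao \cite{zhao} solves by duality a minimax allocation problem for several adjoints; his objective is the second moment of a quadrature at a frozen network. Belokas and Rekatsinas \cite{belokas} obtain a time density by linearizing around a pilot network, and evaluate it experimentally.

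We optimize the worst final error itself, and account for the dependence of the attainable loss on $\rho$. Our contributions are the following.
\begin{itemize}
\item Theorem~\ref{th:hopt} extends \eqref{eq:turinici} to nonlinear, non-autonomous equations in Hilbert spaces. It covers the Burgers and Lorenz equations, for which \cite{T1} gives experiments but no optimal density.
\item Theorem~\ref{th:net}, the main result, needs no cost law. The budget is the number of neurons of an actual network, and the optimizer need not find a minimizer. We obtain the exact error constant of each density, and the best density.
\item Proposition~\ref{pr:pilot} reaches the best constant without knowledge of the solution. For ordinary differential equations and these networks, this resolves the limitation stated at the end of \cite{T1}.
\item Proposition~\ref{pr:lyap} proves, in the chaotic regime, the link with the Lyapunov exponent that is suggested in \cite{T1}.
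\end{itemize}
The proofs borrow two ideas: least favorable mixtures from optimal design \cite{pukelsheim}, which also appear in \cite{zhao}, and the asymptotic theory of free-knot splines of Barrow and Smith \cite{barrow}.

Section~\ref{sec:theory} contains the setting and the results, section~\ref{sec:ex} the examples, and section~\ref{sec:disc} a discussion. The appendices collect what we need about splines.

\section{Theoretical setting and results}\label{sec:theory}

Let $H$ be a separable real Hilbert space with norm $\|\cdot\|$. Let $D$ be a Banach space continuously and densely embedded in $H$; it carries the spatial regularity and the boundary conditions. We assume that $F:[0,T]\times D\to H$ is continuous, with a continuous Fr\'echet derivative $\partial_vF$ in its second argument, and that $u\in C^1([0,T];D)$ solves \eqref{eq:evo}. Put $A(t)=\partial_vF(t,u(t))$. By compactness of $[0,T]$,
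\begin{equation}\label{eq:taylor}
F(t,u(t)+e)=F(t,u(t))+A(t)e+o(\|e\|_D)\quad\text{uniformly in }t.
\end{equation}
We write $\|w\|_1=\int_0^T\|w(t)\|dt$, and $L^2_\rho(X)$ for the space of $X$-valued functions that are square integrable against $\rho$. Integrals without bounds are over $[0,T]$.

We assume throughout that the equation can be linearized around $u$, in the following sense.
\begin{itemize}
\item[(E1)] For $\|w\|_1$ small, the problem $U'=F(t,U)+w$, $U(0)=u_0$ has a (weak) solution $U_w\in C([0,T];H)$. Any continuous, piecewise $C^1$ solution with values in $D$ equals $U_w$. There is a strongly continuous family of nonzero bounded operators $G(t)$ on $H$ such that, as $\|w\|_1\to0$,
\[
\sup_t\|U_w(t)-u(t)\|=O(\|w\|_1),\quad U_w(T)-u(T)=\int Gw+o(\|w\|_1).
\]
\item[(E2)] For each $\varphi$ in a dense subspace $D_0$ of $H$ there is $\psi_\varphi\in C([0,T];H)$ such that, uniformly in $t$, for $e\in D$ with $\|e\|\to0$,
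\[
\langle F(t,u(t)+e)-F(t,u(t)),\varphi\rangle=\langle e,\psi_\varphi(t)\rangle+o(\|e\|).
\]
\item[(E3)] For each $\varphi$ in a dense subspace $D_1$ of $H$ and each $\chi\in C_c^\infty(0,T)$, the problem $z'=A(t)z+\chi\varphi$, $z(0)=0$ has a solution in $C^1([0,T];D)$.
\end{itemize}
When $D=H=\R^d$ these conditions always hold. Indeed, (E1) follows from Gronwall's lemma with $G(t)=\Phi(T,t)$, where $\Phi$ is the propagator of $z'=A(t)z$, and (E2) and (E3) are immediate. Partial differential equations are checked in section~\ref{sec:ex}.

The error in a direction $p$ has sensitivity $\|G(t)^*p\|$ to the residual at time $t$. Different directions favor different times, so we need their mixtures. For $j=1,2$ let
\begin{equation}
\Gcal_j=\text{closed convex hull in }L^2(0,T)\text{ of }\{t\mapsto\|G(t)^*p\|^j:\ \|p\|=1\}.
\end{equation}
In $\R^d$, $\Gcal_2$ consists of the functions $\tr(G(t)^*\Sigma G(t))$, where $\Sigma$ is a symmetric positive semidefinite matrix of trace one.

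\subsection{Two models for computational resources}

The first model is that of \cite{T1}, where the exponent below is $\alpha=2$.
\begin{quote}
{\bf (H Opt)}: Given $\alpha,B>0$, training returns a residual that minimizes $\|w\|_\rho^2$ subject to $\int\|w\|^{-\alpha}\le B$.
\end{quote}
We denote by $\Err^{\rm opt}_B(\rho)$ the supremum of $\|U_w(T)-u(T)\|$ over these minimizers.

In the second model the resource is the width of a network. Fix an integer $k\ge1$ and the activation $\sigma(x)=\max(x,0)^k$. Let $\Ncal_N$ be the set of networks
\begin{equation}\label{eq:net}
U(t)=u_0+\sum_{i=1}^N\big[\sigma(\omega_it+b_i)-\sigma(b_i)\big]a_i,\qquad \omega_i,b_i\in\R,\quad a_i\in D.
\end{equation}
All parameters are trainable, and the initial condition is imposed by the shift used in \cite{T1}. Put $L_N^*(\rho)=\inf_{\Ncal_N}L_\rho$. Given $\kappa>1$, we call $U\in\Ncal_N$ \emph{$\kappa$-trained} if $L_\rho(U)\le\kappa L^*_N(\rho)$, and we set
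\begin{equation}
\Err_N(\rho,\kappa)=\sup\{\|U(T)-u(T)\|:\ U\in\Ncal_N\text{ is $\kappa$-trained}\}.
\end{equation}
Nothing is assumed here about the size, shape or cost of the residuals that a network can produce.

In this model we consider \emph{admissible} densities, those with $\int1/\rho<\infty$. They are exactly the densities for which the loss controls $\|w\|_1$, through
\begin{equation}\label{eq:cs}
\|w\|_1\le\Big(\int 1/\rho\Big)^{1/2}\|w\|_\rho .
\end{equation}

\subsection{Step 1: a minimax inequality}

Both models lead to the same extremal problem.

\begin{proposition}\label{pr:minimax}
Let $j\in\{1,2\}$, $\alpha>0$ and $\beta=\alpha/(1+\alpha)$. Let $h$ be bounded, measurable and positive a.e. Then $J(g)=\int(gh)^\beta$ has a unique maximizer $g_*$ on $\Gcal_j$. It is positive a.e., and $a_*=h^\beta g_*^{\beta-1}$ is integrable. For every integrable $a>0$,
\begin{equation}\label{eq:psi}
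\Psi(a):=\Big(\sup_{\|p\|=1}\int\|G^*p\|^ja\Big)\Big(\int(h/a)^\alpha\Big)^{1/\alpha}\ \ge\ J(g_*)^{1/\beta},
\end{equation}
with equality if and only if $a$ is proportional to $a_*$.
\end{proposition}
\noindent{\bf Proof:}
The elements of $\Gcal_j$ are nonnegative and uniformly bounded. By dominated convergence, the supremum in \eqref{eq:psi} equals $\sup_{g\in\Gcal_j}\int ga$. The set $\Gcal_j$ is weakly compact, and $J$ is continuous and strictly concave. So $g_*$ exists and is unique.

The functions $\|G(\cdot)^*p\|$ are lower semicontinuous, and at each time one of them is positive. By compactness, some finite average $g_0\in\Gcal_j$ is bounded below by a positive constant.

For $g\in\Gcal_j$ and $0<s\le1$, the function
\[
s^{-1}h^\beta\big[((1-s)g_*+sg)^\beta-g_*^\beta\big]
\]
has a nonpositive integral. By concavity it increases as $s\downarrow0$. Its limit is $\beta a_*(g-g_*)$ where $g_*>0$, and $+\infty$ where $g_*=0<g$. Monotone convergence with $g=g_0$ shows that $g_*>0$ a.e. For general $g$ it then gives
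\begin{equation}\label{eq:foc}
\int ga_*\le\int g_*a_*=J(g_*).
\end{equation}
Taking $g=g_0$ shows that $a_*$ is integrable. Since $(h/a_*)^\alpha=(g_*h)^\beta$, \eqref{eq:foc} gives $\Psi(a_*)=J(g_*)^{1+1/\alpha}=J(g_*)^{1/\beta}$. The same holds for multiples of $a_*$, because $\Psi$ is invariant under scaling.

For any $a$, H\"older's inequality yields
\[
J(g_*)=\int(g_*a)^\beta(h/a)^\beta\le\Big(\int g_*a\Big)^\beta\Big(\int(h/a)^\alpha\Big)^{1-\beta}\le\Psi(a)^\beta .
\]
Equality forces $g_*a\propto(h/a)^\alpha$, that is, $a\propto a_*$. \qed

\subsection{Optimal time sampling under (H Opt)}

\begin{theorem}\label{th:hopt}
Let $g_1$ maximize $\int g^{\alpha/(1+\alpha)}$ over $\Gcal_1$, and let $J_1$ be the maximum. For every density $\rho$ for which (H Opt) returns an integrable residual, the following limit exists and satisfies
\[
\lim_{B\to\infty}B^{1/\alpha}\,\Err^{\rm opt}_B(\rho)\ \ge\ J_1^{(1+\alpha)/\alpha}.
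\]
Equality holds for exactly one density, namely $\rho\propto g_1^{(2+\alpha)/(1+\alpha)}$. For a linear equation, where $U_w(T)-u(T)=\int Gw$ for all integrable $w$, the same statements hold at every $B>0$, without the limit.
\end{theorem}
\noindent{\bf Proof:}
If $\rho$ vanishes on a set of positive measure there is no minimizer: doubling $w$ on that set frees some budget, which can be used to lower the loss. So $\rho>0$ a.e. Put $a=\rho^{-1/(2+\alpha)}$ and $Y=\int a^{-\alpha}<\infty$. By H\"older's inequality, every feasible $w$ satisfies
\[
Y=\int\big(\rho\|w\|^2\big)^{\frac\alpha{2+\alpha}}\big(\|w\|^{-\alpha}\big)^{\frac2{2+\alpha}}\le\|w\|_\rho^{\frac{2\alpha}{2+\alpha}}B^{\frac2{2+\alpha}} .
\]
Equality holds exactly when $\|w(t)\|=(Y/B)^{1/\alpha}a(t)$ a.e. These $w$ are therefore the minimizers, and they are integrable if and only if $a$ is.

Their direction is free. For a unit vector $p$, the quantity $\langle p,\int Gw\rangle$ is largest when $w(t)$ points along $G(t)^*p$. Hence
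\[
\sup_w\Big\|\int Gw\Big\|=(Y/B)^{1/\alpha}\sup_{\|p\|=1}\int\|G^*p\|\,a=B^{-1/\alpha}\Psi(a),
\]
with $j=1$ and $h=1$ in \eqref{eq:psi}. By (E1), $B^{1/\alpha}\Err^{\rm opt}_B(\rho)$ tends to $\Psi(a)$, and it equals $\Psi(a)$ in the linear case. Proposition~\ref{pr:minimax} concludes the proof, since $a_*$ is integrable and $a_*^{-(2+\alpha)}=g_1^{(2+\alpha)/(1+\alpha)}$ is bounded. \qed

\begin{remark}
For $u'=\lambda u$ the set $\Gcal_1$ has the single element $e^{\lambda(T-t)}$, and $\alpha=2$ gives \eqref{eq:turinici}. For systems, $g_1$ need not be $\|G(t)\|$. Take $G=\operatorname{diag}(e^{\psi},e^{-\psi})$ with $\psi(t)=\sin(2\pi t/T)$. Jensen's inequality and the symmetry $t\mapsto T-t$ give $g_1=(\cosh2\psi)^{1/2}$, whereas $\|G\|=e^{|\psi|}$.
\end{remark}

\subsection{Step 2: the residuals of networks of width $N$}

For the second model we assume that $u\in C^{k+1}([0,T];D)$ and that
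\[
f(t):=\|u^{(k+1)}(t)\|
\]
is not identically zero. With $\mathfrak B_{2k}$ the Bernoulli number, put
\begin{equation}
\gamma=\frac1{2k+1},\qquad c_k=\Big(\frac{|\mathfrak B_{2k}|}{(2k)!}\Big)^{1/2},\qquad \Lambda(\rho)=c_k^2\Big(\int(\rho f^2)^\gamma\Big)^{2k+1}.
\end{equation}
If $P$ is the orthogonal projector onto a finite-dimensional subspace of $D_0$, we define $\Lambda_P(\rho)$ in the same way, with $\|Pu^{(k+1)}\|$ in place of $f$. Along increasing subspaces with dense union, $\Lambda_P\to\Lambda$ by monotone convergence.

The next result says that an amount $\Lambda N^{-2k}$ of the loss is unavoidable, and that this amount comes from oscillations of the residual.

\begin{proposition}\label{pr:loss}
Let $\rho$ be admissible. For $U_N\in\Ncal_N$ with residual $w_N$, write $W_N=N^kw_N$.
\begin{itemize}
\item[(a)] For every $\varepsilon>0$ there are $U_N\in\Ncal_N$ such that $\sup_t\|U_N-u\|_D=o(N^{-k})$, $W_N\rightharpoonup0$ weakly in $L^2_\rho(H)$, and $\limsup\|W_N\|_\rho^2\le\Lambda(\rho)+\varepsilon$.
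\item[(b)] Suppose that $W_N$ is bounded in $L^2_\rho(H)$ along a sequence of widths $N\to\infty$. Then, along this sequence, for every $W\in L^2_\rho(H)$ and every $P$ as above,
\[
\liminf\|P(W_N-W)\|_\rho^2\ge\Lambda_P(\rho).
\]
\item[(c)] $N^{2k}L_N^*(\rho)\to\Lambda(\rho)$.
\end{itemize}
\end{proposition}
\noindent{\bf Proof:}
We use the spline classes $\Scal_m$ and the facts (S1)--(S4) of appendix~\ref{app:A}.

(a) Let $I_0=\int(\rho f^2)^\gamma$ and $\eta>0$. For $q=(\rho f^2)^\gamma+\eta$, the scale-invariant quantity $(\int q)^{2k}\int\rho f^2q^{-2k}$ is at most $(I_0+\eta T)^{2k}I_0$. We can approximate this $q$, in $L^1$ and a.e., by continuous functions that are at least $\eta$. By dominated convergence and (S4), there are then a continuous positive probability density $q$, an integer $m$, and a spline $S_0\in\Scal_m(\R)$ on $[0,1]$ such that $R(s)=s^k/k!-S_0(s)$ satisfies
\begin{equation}\label{eq:choice}
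(m+k)^{2k}\int_0^1R^2\ \int\rho f^2q^{-2k}\le\Lambda(\rho)+\varepsilon .
\end{equation}
Subtracting the mean of $R$ preserves \eqref{eq:choice}, so we assume $\int_0^1R=0$.

Let $n=\lfloor N/(m+k)\rfloor$, let $t_i$ be the $i/n$-quantile of $q$, and put $\ell_i=t_{i+1}-t_i$. Then $n\ell_iq(t_i)\to1$ uniformly in $i$. For $t=t_i+\ell_is$ with $0\le s<1$, define
\[
S(t)=\sum_{l=0}^{k-1}\frac{(t-t_i)^l}{l!}u^{(l+1)}(t_i)+\ell_i^kS_0(s)\,u^{(k+1)}(t_i).
\]
By (S3), $S$ has at most $nm+(n-1)k\le N-k$ knots, counted with multiplicity. Taylor's formula gives, in $D$ and uniformly in $t$,
\begin{equation}\label{eq:pattern}
n^k(u'-S)(t)=R(s)\,q(t_i)^{-k}u^{(k+1)}(t_i)+o(1).
\end{equation}
Since $R$ has mean zero, the primitive of \eqref{eq:pattern} that vanishes at $0$ tends to zero uniformly in $D$. As \eqref{eq:pattern} is also uniformly bounded, its pairing with any function in $L^1(0,T;H)$ tends to zero. In particular it converges weakly to zero in $L^2_\rho(H)$.

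Likewise, the bounded functions $t\mapsto R(s)^2$ converge weak-$*$ in $L^\infty$ to the constant $\int_0^1R^2$. So $N^{2k}\|u'-S\|_\rho^2$ tends to the left side of \eqref{eq:choice}.

By (S1) and (S2) there is $U_N\in\Ncal_N$ whose derivative is within $N^{-k-1}$ of $S$, both in $L^1(0,T;D)$ and in $L^2_\rho(H)$. Then $\sup_t\|U_N-u\|_D=o(N^{-k})$. By \eqref{eq:taylor}, $w_N=U_N'-u'+o(N^{-k})$ uniformly, which proves (a).

(b) By \eqref{eq:cs} and (E1), $Z_N=N^k(U_N-u)$ is bounded in $C([0,T];H)$. By (E2), for $\varphi\in D_0$ we have
\begin{equation}\label{eq:weak}
\langle Z_N',\varphi\rangle=\langle W_N,\varphi\rangle+\langle Z_N,\psi_\varphi\rangle+o(1)\quad\text{uniformly in }t.
\end{equation}
On any interval $I$ we have $\int_I\|W_N\|\le C(\int_I1/\rho)^{1/2}$. So the functions $\langle Z_N,\varphi\rangle$ are equicontinuous for $\varphi\in D_0$, and by density for all $\varphi\in H$. Since $\psi_\varphi$ is continuous, the functions $\langle Z_N,\psi_\varphi\rangle$ are also bounded and equicontinuous.

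Let $\varphi$ run through an orthonormal basis of the range of $P$. By \eqref{eq:weak} and the Arzel\`a--Ascoli theorem, $y_N=PZ_N'-PW_N$ is relatively compact in $L^2_\rho(PH)$. Now
\[
P(W_N-W)=N^k(PU_N'-Pu')-(y_N+PW),
\]
and $PU_N'$ is a spline with at most $N$ simple knots, by (S1). Lemma~\ref{lem:lower} of appendix~\ref{app:B} gives (b).

(c) The upper bound follows from (a). For the lower bound, apply (b) with $W=0$ to networks of loss at most $L_N^*(\rho)+N^{-2k-1}$, and let $\Lambda_P\to\Lambda$. \qed

\subsection{Optimal time sampling without (H Opt)}

\begin{theorem}\label{th:net}
Let $\kappa>1$.
\begin{itemize}
\item[(i)] For every admissible density $\rho$,
\begin{multline}\label{eq:main}
\lim_{N\to\infty}N^k\,\Err_N(\rho,\kappa)\\
=c_k\sqrt{\kappa-1}\,\Big(\int(\rho f^2)^{\frac1{2k+1}}\Big)^{k+\frac12}\Big(\sup_{\|p\|=1}\int\frac{\|G^*p\|^2}{\rho}\Big)^{\frac12}.
\end{multline}
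\item[(ii)] Suppose that $f>0$ a.e. Let $g_2$ maximize $\int(gf^2)^{1/(2k+2)}$ over $\Gcal_2$, and let $J_2$ be the maximum. The infimum of \eqref{eq:main} over admissible densities is
\[
c_k\sqrt{\kappa-1}\;J_2^{\,k+1}.
\]
It is attained if and only if the function
\begin{equation}\label{eq:rhostar}
\bar\rho(t)=g_2(t)^{\frac{2k+1}{2k+2}}\,f(t)^{-\frac1{k+1}}
\end{equation}
is integrable, as it is when $f$ has no zero. The only optimal density is then $\rho_*=\bar\rho/\int\bar\rho$, which does not depend on $\kappa$.
\end{itemize}
\end{theorem}
\noindent{\bf Proof:}
Write $\Lambda=\Lambda(\rho)>0$. By proposition~\ref{pr:loss}(c), $L_N^*(\rho)>0$ for large $N$, so $\kappa$-trained networks exist. Define $\Gamma:L^2_\rho(H)\to H$ by $\Gamma y=\int Gy$. Its adjoint is $\Gamma^*p=G^*p/\rho$, so $\|\Gamma\|$ is the last factor in \eqref{eq:main}. We must show that the limit is $\|\Gamma\|\sqrt{(\kappa-1)\Lambda}$.

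\smallskip\noindent\emph{Upper bound.}
Let $U_N$ be any sequence of $\kappa$-trained networks. Then $\limsup\|W_N\|_\rho^2\le\kappa\Lambda$. By \eqref{eq:cs} and (E1),
\[
N^k(U_N(T)-u(T))=\Gamma W_N+o(1).
\]
Pass to a subsequence along which $\|\Gamma W_N\|$ tends to its upper limit and $W_N$ converges weakly to some $W$. For a projector $P$ as above, split
\[
W_N=P(W_N-W)+Y_N,\qquad Y_N=PW+(\mathrm{Id}-P)W_N .
\]
The scalar product of the two terms is $\langle P(W_N-W),PW\rangle_\rho$, which tends to zero. Hence proposition~\ref{pr:loss}(b) gives
\[
\limsup\|Y_N\|_\rho^2\le\kappa\Lambda-\Lambda_P .
\]
The operator $y\mapsto\Gamma(Py)$ is compact, because its squared Hilbert--Schmidt norm is $\int\|GP\|_{\rm HS}^2/\rho<\infty$. It therefore sends $W_N-W$ to a sequence that tends to zero in norm. Thus $\lim\|\Gamma W_N\|\le\|\Gamma\|\sqrt{\kappa\Lambda-\Lambda_P}$, and we let $\Lambda_P\to\Lambda$.

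\smallskip\noindent\emph{Lower bound.}
Finite sums of the functions $\chi\varphi$ in (E3) are dense in $L^2_\rho(H)$. Let $y$ be such a sum, with $\|y\|_\rho^2<(\kappa-1)\Lambda$. Let $z\in C^1([0,T];D)$ solve $z'=Az+y$, $z(0)=0$. By \eqref{eq:taylor}, the residual of $u+\delta z$ is $\delta y+o(\delta)$ as $\delta\to0$. So (E1) gives $z(T)=\Gamma y$.

By (S3), $z'$ can be approximated in $L^2_\rho(D)$ by splines with simple knots. Their primitives approximate $z$ uniformly in $D$, since $\rho$ is admissible. By (S1) we obtain an integer $m_0$ and a function $\tilde z$ with $u_0+\tilde z\in\Ncal_{m_0}$, such that $\tilde z(T)$ is as close to $\Gamma y$ as we wish and $\tilde y=\tilde z'-A\tilde z$ satisfies $\|\tilde y\|_\rho^2<(\kappa-1)\Lambda$.

Choose $0<\varepsilon<(\kappa-1)\Lambda-\|\tilde y\|_\rho^2$, and take the networks $U_N$ of proposition~\ref{pr:loss}(a). Put
\[
V_N=U_{N-m_0}+N^{-k}\tilde z\ \in\Ncal_N .
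\]
By \eqref{eq:taylor}, $N^k$ times the residual of $V_N$ equals $W_{N-m_0}+\tilde y+o(1)$ in $L^2_\rho(H)$. Since $W_{N-m_0}\rightharpoonup0$,
\[
\limsup N^{2k}L_\rho(V_N)\le\Lambda+\varepsilon+\|\tilde y\|_\rho^2<\kappa\Lambda .
\]
So $V_N$ is $\kappa$-trained for large $N$. Also $N^k(V_N(T)-u(T))\to\tilde z(T)$. Therefore $\liminf N^k\Err_N(\rho,\kappa)\ge\|\Gamma y\|$. Taking the supremum over $y$ proves (i).

\smallskip\noindent\emph{Optimization.}
The square of \eqref{eq:main} is $c_k^2(\kappa-1)\Psi(1/\rho)$, with $j=2$, $h=f^2$ and $\alpha=\gamma$ in \eqref{eq:psi}. Then $\beta=1/(2k+2)$ and $a_*=1/\bar\rho$. Proposition~\ref{pr:minimax} gives the lower bound, the equality case and the integrability of $1/\bar\rho$. In all cases the densities proportional to $(a_*+\eta)^{-1}$, $\eta>0$, are admissible, and \eqref{eq:foc} gives $\Psi(a_*+\eta)\le(J_2+C\eta)J_2^{2k+1}$. Letting $\eta\to0$ identifies the infimum. \qed

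\begin{remark}\label{rem:cost}
By H\"older's inequality, $\Lambda(\rho)N^{-2k}$ is the infimum of $\|w\|_\rho^2$ under the constraint $\int(c_kf/\|w\|)^{1/k}\le N$. So the best loss of a network does obey a cost law of the type postulated in \cite{T1}. Its exponent is $\alpha=1/k$, and it has an extra factor $f$ that measures how hard the solution is to approximate at each time.
\end{remark}

\subsection{Reaching the optimum without knowing the solution}

The density $\rho_*$ depends on $u$, but an approximation of $u$ is enough, however slowly it converges. Let $D=H=\R^d$ and $F\in C^k$. Define $F_0=F$ and $F_{l+1}=\partial_tF_l+(\partial_vF_l)F$, so that $u^{(k+1)}=F_k(t,u)$. Choose widths $n_N\to\infty$ with $n_N=o(N)$, and proceed as follows.
\begin{enumerate}
\item Take a pilot network $\hat u\in\Ncal_{n_N}$ that is $\kappa$-trained for the uniform density.
\item Solve $\hat G'=-\hat G\,\partial_vF(t,\hat u)$ with $\hat G(T)=\mathrm{Id}$. Put $\hat f=\|F_k(t,\hat u)\|$.
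\item Find a maximizer $\hat\Sigma$ of the concave function $\int(\tr(\hat G^*\Sigma\hat G)\hat f^2)^{1/(2k+2)}$ over positive semidefinite matrices $\Sigma$ of trace one.
\item Let $\hat\rho_N$ be the normalized function \eqref{eq:rhostar}, with $\tr(\hat G^*\hat\Sigma\hat G)$ and $\hat f$ in place of $g_2$ and $f$.
\end{enumerate}

\begin{proposition}\label{pr:pilot}
If $f$ has no zero on $[0,T]$, then
\[
N^k\Err_N(\hat\rho_N,\kappa)\to c_k\sqrt{\kappa-1}\,J_2^{\,k+1}.
\]
\end{proposition}
\noindent{\bf Proof:}
The loss of the pilot tends to zero, so $\hat u\to u$ uniformly by (E1). Hence $\hat G\to G$ and $\hat f\to f$ uniformly, and the objective in step 3 converges uniformly in $\Sigma$. Any limit point $\Sigma$ of $\hat\Sigma$ maximizes the limiting objective, so $\tr(G^*\Sigma G)=g_2$ by uniqueness. It follows that $\tr(\hat G^*\hat\Sigma\hat G)\to g_2$ uniformly. The functions $f$ and $g_2$ are continuous and positive, the latter because $G$ is invertible. Thus $\hat\rho_N/\rho_*\to1$ uniformly.

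Let $1<\theta<\sqrt\kappa$. For large $N$ we have $\theta^{-1}L_{\rho_*}\le L_{\hat\rho_N}\le\theta L_{\rho_*}$, and therefore
\[
\Err_N(\rho_*,\kappa\theta^{-2})\le\Err_N(\hat\rho_N,\kappa)\le\Err_N(\rho_*,\kappa\theta^2).
\]
Apply theorem~\ref{th:net} and let $\theta\downarrow1$. \qed

\subsection{Long horizons and the Lyapunov exponent}

Let $D=H=\R^d$. Suppose that $u$ is defined on $[0,\infty)$, that $\|A(t)\|\le M$, and that as $T\to\infty$
\begin{equation}\label{eq:regular}
\ln\|\Phi(t,s)\|=\lambda(t-s)+o(T)\quad\text{uniformly in }0\le s\le t\le T.
\end{equation}
This holds if $\Phi(t,0)=C(t)e^{t\Delta}$, with $\Delta$ symmetric and $\ln\|C(t)^{\pm1}\|=o(t)$. The multiplicative ergodic theorem gives this form for almost every trajectory of an ergodic system \cite{kaimanovich}, and $\lambda$ is then the largest Lyapunov exponent.

\begin{proposition}\label{pr:lyap}
Assume \eqref{eq:regular} with $\lambda>0$. The optimal density $\rho_T$ of theorem~\ref{th:hopt} satisfies
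\[
\sup_{t\le T}|\ln\rho_T(t)+rt|=o(T),\qquad r=\frac{2+\alpha}{1+\alpha}\,\lambda .
\]
If moreover $f>0$ and $\ln f(t)=o(t)$, the optimal density of theorem~\ref{th:net} satisfies the same estimate with $r=\frac{2k+1}{k+1}\lambda$.
\end{proposition}
\noindent{\bf Proof:}
We use the notation of proposition~\ref{pr:minimax}, with $(j,h)=(1,1)$ or $(2,f^2)$. In both cases $\ln h=o(T)$ uniformly on $[0,T]$. The generators of $\Gcal_j$ form a compact subset of $C[0,T]$, so $\Gcal_j$ is also their closed convex hull in $C[0,T]$. Since $G(s)^*=\Phi(t,s)^*G(t)^*$, every $g\in\Gcal_j$ satisfies
\[
g(T)=1,\qquad g(s)\le\|\Phi(t,s)\|^jg(t)\quad\text{for all }s,t\in[0,T].
\]
In particular $\ln g$ is $jM$-Lipschitz. Write $\ln g_*(t)=j\lambda(T-t)+\xi(t)$. By \eqref{eq:regular}, $\xi(0)-o(T)\le\xi(t)\le o(T)$ uniformly in $t$.

Suppose that $\xi(0)\le-\delta T$, with $\delta>0$, along a sequence $T\to\infty$. The Lipschitz bound gives $\xi\le-\delta T/2$ on $[0,\delta'T]$ for a fixed $\delta'>0$. Treating this interval and its complement separately, we get $\ln g_*\le(j\lambda-c)T+o(T)$ on $[0,T]$, with $c>0$. Hence $\ln J(g_*)\le\beta(j\lambda-c)T+o(T)$.

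Now choose a unit vector $p$ with $\|G(0)^*p\|=\|G(0)\|$. Integration over $[0,1]$ alone gives $\ln J(\|G^*p\|^j)\ge\beta j\lambda T-o(T)$. This contradicts the maximality of $g_*$, so $\xi=o(T)$ uniformly. In both theorems the unnormalized density is therefore $e^{r(T-t)+o(T)}$, and its integral is $e^{rT+o(T)}$. \qed

\section{Examples}\label{sec:ex}

\subsection{The scalar linear equation}

Let $u'=\lambda u$ with $\lambda u_0\ne0$. Then $g_2=e^{2\lambda(T-t)}$ and $f=|\lambda|^{k+1}|u_0|e^{\lambda t}$, so $g_2f^2$ is constant. For every $k$ and $\kappa$, theorem~\ref{th:net} gives
\[
\rho_*(t)\propto e^{-2\lambda t},\qquad \Err_N(\rho_*,\kappa)\sim c_k\sqrt{\kappa-1}\;|u(T)|\,\frac{|\lambda T|^{k+1}}{N^k}.
\]
Thus the truncated exponential form found in \cite{T1} survives the removal of the cost law, but the rate changes, for the reason given in remark~\ref{rem:cost}.

For another rate $r$, let $\rho\propto e^{-rt}$ and $x=|r-2\lambda|T/2$. By \eqref{eq:main},
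\[
\lim_{N\to\infty}\frac{\Err_N(\rho,\kappa)}{\Err_N(\rho_*,\kappa)}=\Big(\frac{\sinh x}{x}\Big)^{1/2}\Big(\frac{\sinh\gamma x}{\gamma x}\Big)^{k+1/2}.
\]
For large $T$ this ratio is of order $e^x/x^{k+1}$. On these networks, and up to powers of $T$, the rate $4\lambda/3$ of \cite{T1} loses a factor $e^{|\lambda|T/3}$. The rate $\lambda$ of \cite{T2} loses $e^{|\lambda|T/2}$, and uniform sampling loses $e^{|\lambda|T}$.

\subsection{Linear systems and partial differential equations}

Let $F(t,v)=Av$, where $A$ generates a strongly continuous semigroup with $e^{TA}\ne0$. Take $D=D_1=D(A)$, $D_0=D(A^*)$ and $u_0\in D(A^{k+2})$. Duhamel's formula gives (E1) with $G(t)=e^{(T-t)A}$. Condition (E2) holds with $\psi_\varphi=A^*\varphi$, and (E3) with $z(t)=\int_0^t\chi(t-s)e^{sA}\varphi\,ds$.

Suppose that $A$ is self-adjoint, as for the heat equation, and let $\lambda$ be the top of its spectrum. By the spectral theorem, $e^{j\lambda(T-t)}$ is the largest element of $\Gcal_j$, so it equals $g_j$. For $\alpha=2$, \eqref{eq:turinici} then holds unchanged. If $A$ is skew-adjoint, as for the Schr\"odinger and wave equations, then $g_j$ and $f$ are constant. Uniform sampling is then optimal in both models.

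One-sided Lipschitz bounds can be far from the truth. For the oscillator $u_1'=u_2$, $u_2'=-4u_1$ with $u_0\neq0$, the functions $f$ and $\|G^*p\|$ stay between positive constants. The optimal constant in theorem~\ref{th:net} is therefore of order $T^{k+1}$. The best one-sided Lipschitz constant is $3/2$, and for $\rho\propto e^{-3t/2}$ the constant \eqref{eq:main} is of order $e^{3T/4}$.

\subsection{Burgers' equation}

Take $F(v)=\nu v_{xx}-vv_x$ on $(-1,1)$, with $\nu>0$, $H=L^2$, $D=H^2\cap H_0^1$ and $u_0=-\sin\pi x$. The solution is smooth up to the boundary, by odd periodic extension and the Cole--Hopf formula. For $w\in L^1(0,T;H)$, let $U_w$ be the usual unique weak solution in $C([0,T];L^2)\cap L^2(0,T;H_0^1)$. The error $e=U_w-u$ solves
\[
e_t=\nu e_{xx}-(ue)_x-\tfrac12(e^2)_x+w .
\]
Multiplying by $e$ gives
\[
\tfrac12\tfrac d{dt}\|e\|^2+\nu\|e_x\|^2\le\tfrac12\|u_x\|_\infty\|e\|^2+\|w\|\,\|e\|,
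\]
and hence $\sup_t\|e\|^2+\int\|e_x\|^2\le C\|w\|_1^2$. Let $z$ solve the same problem without the quadratic term. The energy estimate for $e-z$ and the bound $\|e\|_\infty\le C\|e_x\|$ give
\[
\sup_t\|e-z\|^2\le C\int\|e^2\|^2\le C\sup_t\|e\|^2\int\|e_x\|^2\le C\|w\|_1^4 .
\]
This proves (E1), with $G(t)$ the propagator of the linear equation from $t$ to $T$. It is nonzero by the strong maximum principle.

Take $D_0=D_1=C_c^\infty(-1,1)$. Condition (E2) follows from
\[
\langle F(u+e)-F(u),\varphi\rangle=\langle e,\nu\varphi_{xx}+u\varphi_x\rangle+\tfrac12\langle e^2,\varphi_x\rangle .
\]
Condition (E3) is standard regularity for a linear parabolic equation with smooth coefficients and smooth, compactly supported forcing \cite[section 7.1]{evans}. So the standing assumptions hold for Burgers' equation itself, without spatial discretization.

\subsection{Lorenz system}

The vector field is polynomial, so (E1)--(E3) hold. A nonconstant solution is analytic and bounded on $[0,\infty)$, so it is not a polynomial, and $f>0$ a.e. Both theorems apply. Finding $g_2$ is a concave maximization in the five free entries of a symmetric $3\times3$ matrix of trace one.

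\section{Discussion and conclusion}\label{sec:disc}

For networks of finite width, the optimal sampling depends on two quantities. It increases with the sensitivity $g_2$ of the final state to the residual, and it decreases with the local difficulty $f$ of the approximation. The cost law of \cite{T1} sees only the sensitivity. In both models the relevant sensitivity is a least favorable mixture over directions of the final error. In the chaotic regime, the largest Lyapunov exponent determines it up to subexponential factors.

The results have limits. As in \cite{T1,T2}, the loss is an exact expectation and the error is a worst case. Theorem~\ref{th:net} is asymptotic in the width, for a fixed density and a fixed $\kappa>1$. Letting $\kappa\downarrow1$ shows that exact minimizers, when they exist, have error $o(N^{-k})$, and the theorem does not rank densities for them. For partial differential equations only the temporal width is counted, since the spatial coefficients $a_i$ in \eqref{eq:net} are free. We make no claim about deep or $\tanh$ networks, or about the time a given optimizer needs to produce a $\kappa$-trained network.

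\appendix
\section{Appendix: networks and splines}\label{app:A}

For a Banach space $X$, let $\Scal_m(X)$ be the set of functions
\[
Q(t)+\sum_i\sum_{l=1}^{m_i}(t-\tau_i)_+^{k-l}a_{il},\qquad a_{il}\in X,\quad 1\le m_i\le k,\quad\sum_im_i\le m,
\]
where $Q$ is a polynomial of degree less than $k$ and $x_+^0$ is the indicator of $x>0$. The knot $\tau_i$ has multiplicity $m_i$, and is simple if $m_i=1$. Functions that agree a.e.\ are identified.
\begin{itemize}
\item[(S1)] If $U\in\Ncal_N$, then $U'\in\Scal_N(D)$, with simple knots. Conversely, every $S\in\Scal_m(D)$ with simple knots is the derivative of a network in $\Ncal_{m+k}$. Indeed, the derivative of a neuron is a polynomial of degree less than $k$ plus a multiple of some $(t-\tau)_+^{k-1}$. Moreover, $k$ such truncated powers with distinct negative knots span these polynomials on $[0,T]$.
\item[(S2)] Every $S\in\Scal_m(X)$ is a bounded a.e.\ limit of elements of $\Scal_m(X)$ with simple knots. To see this, take difference quotients of $\tau\mapsto(t-\tau)_+^{k-1}$, of orders $0,\dots,m_i-1$, on the points $\tau_i,\tau_i+\eta,\dots,\tau_i+(m_i-1)\eta$, and let $\eta\to0$.
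\item[(S3)] Two polynomials of degree less than $k$ can be joined at a point by a knot of multiplicity $k$. In particular, step functions are splines. By (S2), splines with simple knots are then dense in $L^2_\rho(X)$.
\item[(S4)] Let $e_m$ be the distance in $L^2(0,1)$ from $s^k/k!$ to $\Scal_m(\R)$. Then $m^ke_m\to c_k$. This is the theorem of Barrow and Smith \cite{barrow}, applied to a monomial.
\end{itemize}

\section{Appendix: a weighted lower bound for free-knot splines}\label{app:B}

We need a version of the lower bound in \cite{barrow} that allows measurable weights, vector values and compact perturbations.

\begin{lemma}\label{lem:lower}
Let $X$ be a finite-dimensional Euclidean space, $v\in C^k([0,T];X)$, and $\rho$ a density. Along a sequence $N\to\infty$, let $S_N\in\Scal_N(X)$ have simple knots and let $(y_N)$ be relatively compact in $L^2_\rho(X)$. Then
\[
\liminf\|N^k(S_N-v)-y_N\|_\rho^2\ \ge\ c_k^2\Big(\int\big(\rho\|v^{(k)}\|^2\big)^\gamma\Big)^{2k+1}.
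\]
\end{lemma}
\noindent{\bf Proof:}
Let $\varepsilon>0$. By (S3) and compactness, each $y_N$ is within $\varepsilon$ of a spline with at most $m_\varepsilon$ simple knots, where $m_\varepsilon$ does not depend on $N$. We absorb $N^{-k}$ times this spline into $S_N$. Since $(N+m_\varepsilon)/N\to1$ and $\varepsilon$ is arbitrary, it suffices to treat $y_N=0$.

Fix $m$. Cut $[0,T]$ at every $(m+1)$-th knot of $S_N$, and also at $\lceil\sqrt N\rceil$ equally spaced points. This gives $n\le N/(m+1)+o(N)$ intervals. Each has at most $m$ interior knots, and their largest length tends to zero. Let $I_N(t)$ be the interval containing $t$, and put $E(I)=\int_I\rho\|S_N-v\|^2$. We claim that
\begin{equation}\label{eq:local}
\liminf\frac{E(I_N(t))}{|I_N(t)|^{2k+1}}\ge e_m^2\,\rho(t)\|v^{(k)}(t)\|^2\quad\text{for a.e. }t.
\end{equation}

It is enough to consider a Lebesgue point $t$ of $\rho$ at which the right side is positive. Map $I_N(t)$ affinely onto $[0,1]$ and project onto the direction of $v^{(k)}(t)$. Subtract from $v$ and $S_N$ the Taylor polynomial of $v$ of degree $k-1$ at the left endpoint, and rescale. The claim reduces to
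\begin{equation}\label{eq:blow}
\liminf\int_0^1r_N(v_N-\tilde S_N)^2\ge e_m^2 .
\end{equation}
Here $r_N\ge0$, $r_N\to1$ in $L^1(0,1)$, $v_N\to s^k/k!$ uniformly, and $\tilde S_N\in\Scal_m(\R)$ has simple knots.

We may assume that the lower limit in \eqref{eq:blow} is finite. Pass to a subsequence that realizes it and along which the knots converge in $[0,1]$. Let $K$ be a compact interval of positive length that contains no limit knot. For large $N$, $\tilde S_N$ is a polynomial of degree less than $k$ on $K$. On such polynomials, the quadratic forms $\int_Kr_NQ^2$ converge to the definite form $\int_KQ^2$. So these polynomials are bounded. After a further extraction, $\tilde S_N$ converges to a piecewise polynomial $S$, locally uniformly away from the limit knots.

We check that $S\in\Scal_m(\R)$. Suppose that exactly $l$ knots tend to $\tau\in(0,1)$. If $l\ge k$, we give $\tau$ multiplicity $k$, which allows any jump. If $l<k$, the difference between the polynomial pieces on the two sides of the cluster lies in the span of the $l$ functions $(s-\tau_i)^{k-1}$. The divided differences in $\tau_i$ of orders $0,\dots,l-1$ form a basis of this span. They converge to nonzero multiples of the independent functions $(s-\tau)^{k-1},\dots,(s-\tau)^{k-l}$. Hence $S$ has a knot of multiplicity at most $l$ at $\tau$.

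Exhausting the complement of the limit knots by compact sets, we find that the limit in \eqref{eq:blow} is at least $\int_0^1(s^k/k!-S)^2\ge e_m^2$. This proves \eqref{eq:local}.

Finally, H\"older's inequality gives
\[
\int\Big(\frac{E(I_N(t))}{|I_N(t)|^{2k+1}}\Big)^\gamma dt=\sum_IE(I)^\gamma\le n^{1-\gamma}\|S_N-v\|_\rho^{2\gamma}.
\]
We apply Fatou's lemma and \eqref{eq:local}, and raise to the power $2k+1$:
\[
\liminf N^{2k}\|S_N-v\|_\rho^2\ge(m+1)^{2k}e_m^2\Big(\int\big(\rho\|v^{(k)}\|^2\big)^\gamma\Big)^{2k+1}.
\]
Letting $m\to\infty$ and using (S4) concludes the proof. \qed

\end{document}
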